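# THE STRENGTH OF SEVERAL NONSTATIONARY ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iteration for analytic equations with simple zeros has constant of global convergence at least $c$ if it finds a zero whenever its distance from some zero is initially less than $c$ times the radius of analyticity there. Wasilkowski showed that no iteration using linear information has a constant above $1/2$. We ask what $k$ iterations can achieve together.

If the best of the $k$ current iterates must approach the zero set, the largest constant is exactly $\min\{1,1/\delta_{k+1}\}$, where $\delta_{k+1}$ is the best separation of $k+1$ unit vectors. This holds for every norm in finite dimension. It holds in every complex Banach space if whole derivatives may be evaluated and the operators are bounded strictly inside their balls of analyticity. For scalar equations, five iterates give the constant 1.

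If instead one of the $k$ sequences must converge to a zero, then for scalar equations and continuous linear information the constant 1 is reached by six iterations but not by five. In separable spaces, under the assumptions above, $k(k+1)/2$ iterations reach any constant below $\min\{1,1/\delta_{k+1}\}$ in this stronger sense.

## 1. INTRODUCTION

Let $F$ be an analytic operator with only simple zeros and with an unknown domain. If $F$ is analytic in a ball of radius $R$ about a zero, we would like to solve $F=0$ from any starting point in that ball. Wasilkowski [80] proved that no stationary iteration using linear information works even on a fixed fraction of the ball. Wasilkowski [79] turned to nonstationary iterations, called the best fraction the *constant of global convergence*, and placed its supremum between $1/3$ and $1/2$.

The proof of the bound $1/2$ uses two equations which supply the same information and have different zeros. It leaves room for a method that pursues both zeros. We therefore ask:

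> How much of the ball of analyticity can be covered by $k$ iterations run side by side, and how many are needed to cover all of it?

There are two natural meanings of success. The iterations succeed *as a list* if the best of the $k$ current iterates approaches the zero set. They succeed *as a team* if one of the $k$ sequences converges to a zero.

For lists the problem is equivalent to packing points on the unit sphere. In the scalar case the best constants for $k=1,\dots,5$ are
$$\frac12,\qquad \frac1{\sqrt3},\qquad \frac1{\sqrt2},\qquad \frac1{2\sin(\pi/5)},\qquad 1 .$$
Teams are weaker. With continuous linear information, a scalar team needs exactly six members to cover the whole disc.

We also treat infinite dimension. There we allow whole derivatives as information, and we assume that $F$ is bounded on the smaller concentric balls about each zero. In Hilbert space the best list constants increase to $1/\sqrt2$. In a nonreflexive space no finite list exceeds $1/2$. Like Wasilkowski's, our iterations solve polynomial equations exactly, and we make no claim about their cost.

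We know of no earlier study of this constant for several iterations or for randomized ones, but some of our tools come from other subjects.

- Teams and their relation to randomization were studied in inductive inference by Smith [82] and Pitt [89]. From that subject we take the rule of following the first unrefuted hypothesis (Gold [67]) and the locking argument (Blum and Blum [75]). Charikar, Pabbaraju and Tewari [25] showed that lists and teams of equal size identify the same countable collections of languages. Our result on five and six shows that the analogue for zero finding fails.
- Analytic continuation by polynomial summation goes back to Borel and Mittag-Leffler, see Hardy [49].
- Greedy selections bounded by packing numbers occur in the Besicovitch covering theorem (Füredi and Loeb [94]) and in online domination (De, Khurana and Singh [21]). Taking the nearest point in each of several sectors is the device of Yao [82].

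The paper is arranged as follows. Section 2 contains the definitions. In Section 3 we find the best constant for lists and the best probability of success for one randomized iteration. Section 4 concerns teams. The convergence proofs for the iterations of both sections are collected in the Appendix.

## 2. INFORMATION, LISTS AND TEAMS

Let $B_1,B_2$ be isomorphic nonzero complex Banach spaces. We write $J(\alpha,\rho)$ for an open ball and $\bar J(\alpha,\rho)$ for its closure. For an operator $F$ analytic on a domain $D_F\subset B_1$, with values in $B_2$, let $S(F)$ be its zero set and let $R_F(\alpha)=\operatorname{dist}(\alpha,\partial D_F)$.

Let $\mathfrak F$ be the class of those $F$ for which, at every $\alpha\in S(F)$, the derivative $F'(\alpha)$ is invertible and $F$ is bounded on $J(\alpha,\rho)$ for all $\rho<R_F(\alpha)$. In finite dimension boundedness is automatic, and $\mathfrak F$ is the class of Wasilkowski [79]. For $b>0$ put
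$$B(b,F)=\bigcup_{\alpha\in S(F)}J(\alpha,bR_F(\alpha)).$$

**Example 2.1**

Restrict $x^3-1$ to the open disc of radius $\sqrt3$ about one of its zeros. The three functions so obtained agree near $x_0=0$, and each has a single zero. Two iterations started at $0$ cannot serve all three. Hence they cannot cover a fraction of the radius larger than $1/\sqrt3$. ∎

At step $n$ we use *linear information*
$$\mathfrak N_n(F,x_0)=[L_1(F,z_1),\dots,L_m(F,z_m)]. \tag{2.1}$$
Here $z_1=x_0$, and each later $z_j$ is a function of $x_0$ and of the values already computed. The number $m$, these functions and the maps $L_j$ may depend on $n$. Each $L_j(\cdot,z)$ is linear, depends only on the germ at $z$, and is undefined if $z\notin D_F$.

In finite dimension the $L_j$ are scalar valued. In infinite dimension they may be vector valued, so that $F^{(j)}(z)$ is allowed, as in Remark 3.1 of Wasilkowski [79]. Induction on $j$ gives the following property.

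(2.2) *If $F$ is a restriction of $G$ and $\mathfrak N_n(F,x_0)$ is defined, then $\mathfrak N_n(G,x_0)=\mathfrak N_n(F,x_0)$.*

A *$k$-iteration* $\bar\varphi$ consists of such information and of arbitrary maps $\varphi_n^l$ which produce the iterates
$$x_n^l=\varphi_n^l(x_0;\mathfrak N_n(F,x_0)),\qquad l=1,\dots,k,\quad n=1,2,\dots .$$
The sequence $\{x_n^l\}_n$ is its $l$-th *member*. For $k=1$ this is an ordinary iteration.

**Definition 2.1**

Suppose that all iterates are defined for $F$ and $x_0$. We say that $\bar\varphi$ *succeeds as a list* if
$$\min_l\operatorname{dist}(x_n^l,S(F))\to0,$$
and that it *succeeds as a team* if some member converges to a point of $S(F)$.

The constants $c_{\rm list}(\bar\varphi)$ and $c_{\rm team}(\bar\varphi)$ are the suprema of those $b$ for which $\bar\varphi$ succeeds, in the respective sense, for all $F\in\mathfrak F$ and all $x_0\in B(b,F)$. The supremum of the empty set is $0$. ∎

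Since information is undefined for $x_0\notin D_F$, we always have $c_{\rm team}\le c_{\rm list}\le1$.

For $m\ge2$ and $k\ge1$ define
$$\delta_m=\sup\Big\{\min_{i<j}\|u_i-u_j\|:\ u_1,\dots,u_m\in B_1,\ \|u_i\|=1\Big\},\qquad \lambda_k=\min\{1,1/\delta_{k+1}\}.$$

## 3. LISTS

We show that $\lambda_k$ is the best constant for lists. The upper bound extends Example 2.1 and Theorem 3.1 of Wasilkowski [79].

**Theorem 3.1**

Every $k$-iteration satisfies $c_{\rm list}(\bar\varphi)\le\lambda_k$. ∎

**Proof**

Let $\alpha_0,\dots,\alpha_k$ be unit vectors with mutual distances at least $d>0$. It suffices to show that $c_{\rm list}\le1/d$.

Choose a continuous linear functional $f$ for which the numbers $t_j=f(\alpha_j)$ are distinct, and a vector $e$ with $f(e)=1$. Put $q(t)=\prod_j(t-t_j)$. Let $Q$ be a polynomial with coefficients in $\ker f$ such that $Q(t_j)=\alpha_j-t_je$. For an isomorphism $A:B_1\to B_2$ define
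$$G(te+y)=A\big(q(t)e+y-Q(t)\big),\qquad t\in\mathbb C,\ y\in\ker f .$$
The zeros of $G$ are exactly the $\alpha_j$, and they are simple because $q'(t_j)\ne0$. The restriction $F_j$ of $G$ to $J(\alpha_j,d)$ belongs to $\mathfrak F$, and $\alpha_j$ is its only zero.

Suppose $c_{\rm list}>1/d$. Then $\bar\varphi$ succeeds as a list for every $F_j$ from $x_0=0$. By (2.2) the iterates do not depend on $j$. For large $n$, each of the $k+1$ disjoint balls $J(\alpha_j,d/2)$ must therefore contain one of $k$ points, which is impossible. ∎

We now construct a matching iteration. In all our constructions we translate $x_0$ to $0$. If $F(0)=0$, all iterates are set to $0$, so assume $F(0)\neq0$.

Taylor polynomials will not do, since the zeros we need may lie outside their ball of convergence. By Runge's theorem there are polynomials $p_n(t)=\sum_jw_{n,j}t^j$ with
$$\Big|p_n(t)-\frac1{1-t}\Big|\le8^{-n}\quad\text{on}\quad E_n=\{t:\ |t|\le n,\ \operatorname{dist}(t,[1,\infty))\ge1/n\}. \tag{3.1}$$
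Fix them once and for all, and put
$$W_n(x)=\sum_j\frac{w_{n,j}}{j!}F^{(j)}(0)x^j,$$
$$Z_n=\{z:\ W_n(z)=0,\ W_n'(z)\text{ is invertible},\ \|W_n'(z)^{-1}\|\le n\}. \tag{3.2}$$
The information at step $n$ consists of the finitely many derivatives at $0$ that occur in $W_1,\dots,W_n$. Since $W_n(0)=p_n(0)F(0)\ne0$, the set $Z_n$ is bounded away from $0$.

Let $\delta=1/\lambda_k=\max\{1,\delta_{k+1}\}$. For $y\neq0$ define the cone
$$C(y)=\Big\{z\ne0:\ \Big\|\frac z{\|z\|}-\frac y{\|y\|}\Big\|\le\delta\Big\}.$$
Then $z\in C(y)$ iff $y\in C(z)$. Call nonzero points *separated* if none lies in the cone of another. There are never more than $k$ separated points. Moreover, for $\varepsilon\ge0$,
$$z\in C(y),\quad\|y\|\le(1+\varepsilon)\|z\|\quad\Longrightarrow\quad\|y-z\|\le(\delta+\varepsilon)\|z\|. \tag{3.3}$$
Indeed, the function $s\mapsto\big\|sy/\|y\|-z/\|z\|\big\|$ is convex and 1-Lipschitz, and it is at most $\delta$ at $s=0$ and $s=1$. Evaluate it at $s=\|y\|/\|z\|$.

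For a set $Y$ bounded away from $0$ and for $\varepsilon>0$, an *$\varepsilon$-selection* from $Y$ is made as follows. Put $Y_1=Y$. While $Y_i\ne\emptyset$, pick $y_i\in Y_i$ with
$$\|y_i\|\le(1+\varepsilon)\inf_{z\in Y_i}\|z\|,$$
and put $Y_{i+1}=Y_i\setminus C(y_i)$. The selected points are separated, so at most $k$ are picked. By (3.3),
$$\text{for every }z\in Y\text{ there is an }i\text{ with }\|y_i-z\|\le(\delta+\varepsilon)\|z\|. \tag{3.4}$$

Let $\bar I_k$ be the $k$-iteration whose iterates at step $n$ form a $(1/n)$-selection from $Z_n$, completed by copies of $0$.

**Theorem 3.2**

The iteration $\bar I_k$ succeeds as a list for all $F\in\mathfrak F$ and $x_0\in B(\lambda_k,F)$. ∎

**Proof**

Given in the Appendix. ∎

**Corollary 3.1**

The maximum of $c_{\rm list}$ over all $k$-iterations is $\lambda_k=\min\{1,1/\delta_{k+1}\}$. ∎

**Remark 3.1**

(i) In $\mathbb C$ we have $\delta_{k+1}=2\sin(\pi/(k+1))$. This gives the five constants of Section 1.

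(ii) In Euclidean $\mathbb C^N$, the bounds of Rankin [55] give $\lambda_k=\sqrt{k/(2k+2)}$ for $k\le2N$, and $\lambda_k=1/\sqrt2$ for $2N<k<4N$. In infinite dimensional Hilbert space the first formula holds for all $k$.

(iii) A space is *P-convex* if $\delta_m<2$ for some $m$. Thus some finite list has a constant above $1/2$ iff $B_1$ is P-convex. Kottman [70] proved that uniformly convex spaces are P-convex and that P-convex spaces are reflexive. ∎

The same arguments measure the power of randomization. A *randomized iteration* is an ordinary iteration drawn at random, together with its information, independently of $F$. We say that it has *confidence $p$ at level $b$* if
$$\liminf_{n\to\infty}\ \Pr\{x_n\text{ is defined and }\operatorname{dist}(x_n,S(F))<\varepsilon\}\ge p$$
for all $F\in\mathfrak F$, $x_0\in B(b,F)$ and $\varepsilon>0$. These events are assumed measurable. Let $K(b)\in[1,\infty]$ be the supremum of the sizes of finite sets of unit vectors whose mutual distances exceed $1/b$.

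**Theorem 3.3**

For $0<b\le1$, the largest confidence at level $b$ is $1/K(b)$. ∎

**Proof**

If $k=K(b)$ is finite, then $\delta_{k+1}\le1/b$, so $\lambda_k\ge b$. A uniformly chosen member of $\bar I_k$ then has confidence $1/k$.

Conversely, take $m\ge2$ unit vectors $\alpha_j$ with mutual distances at least $d>1/b$. Form the operators $F_j$ as in the proof of Theorem 3.1, and let $x_0=0$. By (2.2), the $m$ events "$x_n$ is defined for $F_j$ and lies in $J(\alpha_j,d/2)$" are disjoint. Hence $mp\le1$. ∎

## 4. TEAMS

The good iterate of a list may keep moving from one zero to another. We show first that this cannot always be avoided.

In the scalar case, call information *continuous* if $L_j(F_i,z)\to L_j(F,z)$ whenever $F_i\to F$ uniformly on a neighborhood of $z$. Function values and derivatives are continuous. No regularity is required of the maps $\varphi_n^l$ or of the choice of the points $z_j$.

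**Theorem 4.1**

Let $B_1=B_2=\mathbb C$. Every 5-iteration using continuous information satisfies
$$c_{\rm team}(\bar\varphi)\le1/\sqrt{1.01}<1=\lambda_5. \qquad ∎$$

**Proof**

Suppose not. Let $x_0=0$ and $\Delta(z)=J(z,\sqrt{1.01}\,|z|)$ for $z\ne0$. Then $\bar\varphi$ succeeds as a team for every $F\in\mathfrak F$ with $D_F=\Delta(z)$ and $F(z)=0$. We shall tie one member to a zero and then create work for five others.

*Step 1: a configuration of points.* Write $r\angle\psi$ for the number with modulus $r$ and argument $\psi$. Put
$$a=7/4,\qquad\beta_\pm=1\angle{\pm30.5^\circ},\qquad\Sigma=\{a,\beta_+,\beta_-\}\subset\Delta(a).$$
To each $\zeta\in\Sigma$ assign a set $\Gamma(\zeta)$ of five points different from $\zeta$:
$$\Gamma(a)=\{\beta_+,\ \beta_-,\ 1\angle105^\circ,\ 1\angle180^\circ,\ 1\angle255^\circ\},$$
$$\Gamma(\beta_+)=\{\beta_-,\ \tfrac34\angle79.5^\circ,\ \tfrac34\angle140^\circ,\ \tfrac34\angle200.5^\circ,\ \tfrac34\angle261^\circ\}.$$
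Let $\Gamma(\beta_-)$ be the complex conjugate of $\Gamma(\beta_+)$. These sets have two properties.

(i) The points of $\Gamma(\zeta)\setminus\Sigma$ lie outside the closure of $\Delta(a)$.

(ii) Each $\gamma\in\Gamma(\zeta)$ is the only point of $\Sigma\cup\Gamma(\zeta)$ in $\Delta(\gamma)$.

To verify them, take distinct $u,v\in\Sigma\cup\Gamma(\zeta)$, where either $u\in\Gamma(\zeta)$, or $u=a$ and $v\notin\Sigma$. We need $|u-v|^2/|u|^2>1.01$. For fixed moduli this ratio increases with the angle between $u$ and $v$, so the following table covers all cases.

| modulus of $u$ | modulus of $v$ | least angle | ratio exceeds |
|---|---|---|---|
| 1 or 3/4 | the same | 60.5° | 1.015 |
| 1 | 7/4 | 30.5° | 1.046 |
| 1 | 3/4 | 68.5° | 1.012 |
| 3/4 | 1 | 49° | 1.028 |
| 3/4 | 7/4 | 79.5° | 5.5 |
| 7/4 | 3/4 | 79.5° | 1.027 |
| 7/4 | 1 | 105° | 1.6 |

*Step 2: locking one member.* Let $\mathcal A$ be the Banach algebra of functions analytic in $\Delta(a)$ and continuous on its closure, with the supremum norm. Put $P(z)=(z-a)(z-\beta_+)(z-\beta_-)$. For $h\in\mathcal A$ let $F_h=Pe^h$ on $\Delta(a)$. Then $F_h\in\mathfrak F$ and $S(F_h)=\Sigma$. Define
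$$\Omega(h,m,\eta)=\{g\in\mathcal A:\ \|g-h\|\le\eta,\ \ \mathfrak N_n(F_g,0)=\mathfrak N_n(F_h,0)\text{ for }1\le n\le m\}.$$
The equalities hold iff the finitely many functionals $L_j(\cdot,z_j)$ used in the first $m$ steps for $F_h$ take the same values on $F_g$. By continuity, $\Omega(h,m,\eta)$ is closed.

We claim that there exist $h$, $m$, $\eta>0$, an index $l$ and a point $\zeta\in\Sigma$ such that
$$|x_n^l(F_g)-\zeta|\le1/4\qquad\text{for all }g\in\Omega(h,m,\eta)\text{ and all }n>m. \tag{4.1}$$

Assume the contrary. Let $(l_i,\zeta_i)$, $i\ge0$, run through each of the fifteen pairs infinitely often. Start with $h_0=0$ and $m_0=0$. Given $h_i$ and $m_i$, there are $h_{i+1}\in\Omega(h_i,m_i,2^{-i-1})$ and $m_{i+1}>m_i$ with
$$|x^{l_i}_{m_{i+1}}(F_{h_{i+1}})-\zeta_i|>1/4 .$$
The closed sets $\Omega(h_i,m_i,2^{-i})$ are nested and their diameters tend to zero, so they have a common point $g$. Each of the displayed inequalities then holds for $F_g$. Thus no member converges to a zero of $F_g$, a contradiction. This proves (4.1).

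*Step 3: adding zeros without changing the information.* Fix $h,m,\eta,l,\zeta$ as in (4.1), and let
$$q(z)=\prod_{\gamma\in\Gamma(\zeta)\setminus\Sigma}(z-\gamma).$$
By (i), $q=e^r$ on the closure of $\Delta(a)$ for some $r\in\mathcal A$. We look for a polynomial $s$ with $r+s\in\Omega(h,m,\eta)$.

Consider the continuous functionals $w\mapsto L_j(Pw,z_j)$ on $\mathcal A$ that come from the first $m$ steps for $F_h$. A basis of their span defines a continuous linear surjection $\Psi:\mathcal A\to\mathbb C^\nu$. The analytic map $\Phi(g)=\Psi(e^g)$ has derivative $\Phi'(h)w=\Psi(e^hw)$, which is also surjective. Polynomials are dense in $\mathcal A$, so there are polynomials $s_1,\dots,s_\nu$ whose images under $\Phi'(h)$ form a basis of $\mathbb C^\nu$.

By the implicit function theorem, for every $g$ near $h$ there are numbers $t_i(g)$, tending to $0$ as $g\to h$, such that
$$\Phi\Big(g+\sum_it_i(g)s_i\Big)=\Phi(h).$$
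Take $g=r+s_0$, where $s_0$ is a polynomial sufficiently close to $h-r$. Then $s=s_0+\sum_it_i(g)s_i$ is as required.

*Step 4: counting members.* The entire function $G=Pqe^s$ has zero set $\Sigma\cup\Gamma(\zeta)$, and all its zeros are simple. Its restriction to $\Delta(a)$ is $F_{r+s}$. By (2.2) and (4.1), the $l$-th member for $G$ eventually stays within $1/4$ of $\zeta$.

For $\gamma\in\Gamma(\zeta)$, the only zero of the restriction of $G$ to $\Delta(\gamma)$ is $\gamma$, by (ii). By (2.2), some member for $G$ converges to $\gamma$. It is not the $l$-th member, since (ii) gives $|\gamma-\zeta|>3/4$. Hence there are at least six members, a contradiction. ∎

Six members are enough. Let $B_1=B_2=\mathbb C$ and $1\le k\le5$. Cover the plane by $k+1$ closed sectors $V_l$ with vertex $0$ and angle $2\pi/(k+1)$. For each $l$ put
$$Y_n^l=\{z\in Z_n:\ \operatorname{dist}(z,V_l)\le1/n\},\qquad G_n^l=\Big\{z\in Y_n^l:\ |z|\le\min_{y\in Y_n^l}|y|+1/n\Big\}.$$
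These sets are finite. Start from $x_0^l=0$, and let $x_n^l$ be a point of $G_n^l$ nearest to $x_{n-1}^l$. If $Y_n^l$ is empty, put $x_n^l=x_{n-1}^l$.

**Theorem 4.2**

For $B_1=B_2=\mathbb C$ and $1\le k\le5$, this $(k+1)$-iteration succeeds as a team for all $F\in\mathfrak F$ and $x_0\in B(\lambda_k,F)$. ∎

**Proof**

Given in the Appendix. ∎

**Corollary 4.1**

For scalar equations and continuous information, the smallest list with constant 1 has five members, and the smallest team with constant 1 has six. ∎

**Remark 4.1**

Continuity cannot be dropped from Theorem 4.1. The germs at $x_0$ have a Hamel basis $\{e_t\}_{t\in\mathbb C}$. Define $L_j(e_t)=t^{j-1}$. Suppose a germ has $r$ nonzero coordinates. By Vandermonde's determinant, for $n\ge2r$ it is the unique germ with fewest nonzero coordinates that fits its values under $L_1,\dots,L_n$. An iteration can therefore guess the germ correctly from some step on.

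For each germ, fix a subsequence along which all five members of $\bar I_5$ converge in the Riemann sphere. At each step output these limits for the guessed germ, with $0$ in place of $\infty$. The proof of Theorem 3.2 keeps the successful iterates in a compact subset of $D_F$, so one of the limits is a zero of $F$. This team of five has constant 1. ∎

We now construct teams in a general separable space, using no fixed covering by sectors. Fix $k$ and $0<b<\lambda_k$, and keep the cones $C(y)$ of Section 3.

The *thread* that starts at step $m$ from $y\in Z_m$ is defined by $y(m)=y$ and
$$y(n+1)\in Z_{n+1}\cap\bar J(y(n),2^{-n}),$$
where the point is picked by a fixed choice function. The thread ends if this set is empty. An infinite thread converges.

A *plan* is a triple $(m,v,T)$ in which $v\in Z_1\cup\dots\cup Z_m$ and $T$ is a finite subset of $Z_m$. The points of each $Z_n$ are isolated, so by separability there are only countably many plans. Number the plans with first entry $m$ by $1,2,\dots$, using only $Z_1,\dots,Z_m$. Order all plans by the sum of $m$ and this number, and break ties by $m$. Every plan then has finitely many predecessors.

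For a set $U$ and an integer $r$, the plan $(m,v,T)$ is *$(U,r)$-admissible at step $n$* if the following conditions hold.

(a) We have $m\le n$ and $v\in U$, and $T$ has at most $r$ points.

(b) The threads from $T$ exist up to step $n$.

(c) For $m\le j\le n$ and $z\in Z_j\cap U\cap C(v)$, some $y\in T$ satisfies $\|y(j)-z\|\le\|z\|/b$.

The plan is *permanently* admissible if it is admissible at every step $n\ge m$. Otherwise it is inadmissible from some step on.

Divide $k(k+1)/2$ members into $k$ groups, the $i$-th of size $k+1-i$. At step $n$ put $U_1=B_1\setminus\{0\}$, and for $i=1,\dots,k$ do the following.

1. Take the first plan $(m_i,v_i,T_i)$ that is $(U_i,k+1-i)$-admissible at step $n$. If there is none, this group and all later groups output $0$.
2. Let group $i$ output the points $y(n)$, $y\in T_i$, in an order fixed for the plan and completed by copies of $0$.
3. Put $U_{i+1}=U_i\setminus C(v_i)$.

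**Theorem 4.3**

Let $B_1$ be separable and $0<b<\lambda_k$. This $k(k+1)/2$-iteration succeeds as a team for all $F\in\mathfrak F$ and $x_0\in B(b,F)$. ∎

**Proof**

Given in the Appendix. ∎

For $k=1$ the theorem gives ordinary iterations with constants arbitrarily close to Wasilkowski's bound $1/2$. For larger $k$, together with Theorem 3.1 and Remark 3.1, it gives the following.

**Corollary 4.2**

For separable $B_1$, some finite team has a constant above $1/2$ for the class $\mathfrak F$ iff $B_1$ is P-convex. For infinite dimensional separable Hilbert space, the supremum of the constants of all finite teams is $1/\sqrt2$. ∎

We have not determined the best constant of a scalar team with $k$ members and continuous information when $2\le k\le5$. It lies between $\lambda_{k-1}$ and $\lambda_k$. We also leave open whether the quadratic number of members in Theorem 4.3 is ever necessary.

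## APPENDIX

Here we establish Theorems 3.2, 4.2 and 4.3. Throughout, $F\in\mathfrak F$, $x_0=0$ and $F(0)\ne0$. We fix $\alpha\in S(F)$ with $\|\alpha\|<R=R_F(\alpha)$.

**Lemma A.1**

For each $\rho<R$, both $W_n-F$ and $W_n'-F'$ are $O(8^{-n})$ uniformly on $\bar J(\alpha,\rho)$. ∎

**Proof**

We may assume $\rho\ge\|\alpha\|$. Choose $\eta>0$ with $\rho(1+2\eta)<R$, and let $\Theta=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])\le\eta\}$.

If $x\in\bar J(\alpha,\rho)$, then this ball contains the segment $[0,x]$, and $\|x\|\le2\rho$. Hence $tx\in\bar J(\alpha,\rho(1+2\eta))$ for all $t\in\Theta$, and $F$ is bounded on the latter ball. Cauchy's formula for $t\mapsto F(tx)$, at $t=1$ and for the derivatives at $t=0$, gives
$$F(x)-W_n(x)=\frac1{2\pi i}\int_{\partial\Theta}F(tx)\Big(\frac1{1-1/t}-p_n(1/t)\Big)\frac{dt}t .$$
The compact set $\{1/t:t\in\partial\Theta\}$ misses $[1,\infty)$, so it lies in $E_n$ for large $n$. Now (3.1) bounds $W_n-F$. Cauchy's estimate on a slightly larger ball bounds the derivative. ∎

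**Lemma A.2**

(i) Let $\rho<R$. For large $n$, every point of $Z_n\cap\bar J(\alpha,\rho)$ is within $4^{-n}$ of a zero of $F$ in $J(\alpha,R)$.

(ii) Let $\zeta\in J(\alpha,R)$ be a zero of $F$. For large $n$ there is $\zeta_n\in Z_n$ with $\|\zeta_n-\zeta\|\le4^{-n}$.

(iii) For such $\zeta$ and all large $m$, the thread starting at step $m$ from $y=\zeta_m$ is infinite and satisfies $\|y(n)-\zeta\|\le4^{-n}$ for all $n\ge m$. ∎

**Proof**

Let $G$ be analytic near $\bar J(z,4^{-n})$, and let $A$ be an invertible operator. Suppose that
$$\|A^{-1}\|\le n,\qquad\|G(z)\|\le\frac{4^{-n}}{2n},\qquad\|G'(x)-A\|\le\frac1{2n}\ \text{ on }\bar J(z,4^{-n}). \tag{A.1}$$
Then $x\mapsto x-A^{-1}G(x)$ is a contraction of this ball into itself. So $G$ has a zero in the ball, and there $G'$ has an inverse of norm at most $2\|A^{-1}\|$.

By Cauchy's estimate, $F'$ is Lipschitz on each ball $\bar J(\alpha,\rho')$ with $\rho'<R$. For (i), take $z\in Z_n\cap\bar J(\alpha,\rho)$, $G=F$ and $A=W_n'(z)$. For (ii), take $z=\zeta$, $G=W_n$ and $A=F'(\zeta)$. In both cases Lemma A.1 gives $G(z)=O(8^{-n})$ and $G'(x)-A=O(4^{-n})$, uniformly in $z$ in the first case. Thus (A.1) holds for large $n$. In the second case the zero obtained belongs to $Z_n$ once $n\ge2\|F'(\zeta)^{-1}\|$.

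For (iii), suppose that $n$ is large and $\|y(n)-\zeta\|\le4^{-n}$. Then $\zeta_{n+1}\in\bar J(y(n),2^{-n})$, so $y(n+1)$ exists and lies within $2^{1-n}$ of $\zeta$. By (i) it is within $4^{-n-1}$ of a zero of $F$. This zero is $\zeta$, since $\zeta$ is isolated. ∎

From now on, $\alpha_n\in Z_n$ denotes the point given by Lemma A.2(ii) for $\zeta=\alpha$.

**Proof of Theorem 3.2**

We may choose $\alpha$ and $\rho$ with $\delta\|\alpha\|<\rho<R$. By (3.4), for large $n$ one of the selected points $y\in Z_n$ satisfies
$$\|y-\alpha\|\le(\delta+1/n)\|\alpha_n\|+4^{-n}\le\rho .$$
By Lemma A.2(i), $\operatorname{dist}(y,S(F))\le4^{-n}$ for large $n$. ∎

**Proof of Theorem 4.2**

Here $\delta=2\sin(\pi/(k+1))$, and again we may assume $\delta|\alpha|<\rho<R$. Take $l$ with $\alpha\in V_l$, and let $V'=\{x\in V_l:|x|\le|\alpha|\}$. Since $V_l\setminus\{0\}\subset C(\alpha)$, inequality (3.3) gives $V'\subset\bar J(\alpha,\delta|\alpha|)$.

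Let $\mu$ be the least modulus of a zero of $F$ in $V'$, and let $S_0$ be the finite set of zeros in $V'$ with that modulus. For large $n$, the set $Y_n^l$ contains $\zeta_n$ for every $\zeta\in S_0$.

Suppose that $z\in Y_n^l$ and $|z|\le\mu+2/n$. Then $\operatorname{dist}(z,V')\le4/n$. For large $n$, Lemma A.2(i) therefore gives a zero $\zeta$ within $4^{-n}$ of $z$. It satisfies $\operatorname{dist}(\zeta,V')\le5/n$ and $|\zeta|\le\mu+3/n$. As $F$ has only finitely many zeros in $\bar J(\alpha,\rho)$, these inequalities force $\zeta\in S_0$ when $n$ is large.

It follows that the least modulus in $Y_n^l$ differs from $\mu$ by at most $4^{-n}$. Hence, for large $n$, every point of $G_n^l$ is within $4^{-n}$ of $S_0$, and $G_n^l$ contains $\zeta_n$ for every $\zeta\in S_0$.

If $x_{n-1}^l$ is within $4^{1-n}$ of $\zeta\in S_0$, the nearest point rule puts $x_n^l$ within $3\cdot4^{1-n}$ of $\zeta$. For large $n$ it must then be within $4^{-n}$ of the same $\zeta$. So $x_n^l$ converges to a point of $S_0$. ∎

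**Lemma A.3**

Let $0<b<\lambda_k$, $\|\alpha\|<bR$ and $1\le i\le k$. Let $v_1,\dots,v_{i-1}$ be separated, let $U$ be the complement in $B_1\setminus\{0\}$ of the union of their cones, and put $r=k+1-i$. If $\alpha_n\in U$ for infinitely many $n$, then some plan is permanently $(U,r)$-admissible. ∎

**Proof**

A separated subset of $U$ remains separated when $v_1,\dots,v_{i-1}$ are added. It therefore has at most $r$ points.

By Lemma A.1 and $F(0)\ne0$, there is $\kappa>0$ such that $\|z\|\ge\kappa$ for all $z\in Z_n$ and all large $n$. Choose $\varepsilon>0$ and $\rho$ with $\delta+2\varepsilon\le1/b$ and $\|\alpha\|/b<\rho<R$. Choose $m_0$ so large that the bound by $\kappa$ and Lemma A.2(i) hold for $n\ge m_0$, and such that $v=\alpha_{m_0}$ satisfies
$$v\in U,\qquad\|v-\alpha\|+\delta\|v\|\le\rho,\qquad2\cdot4^{-m_0}\le\varepsilon\kappa .$$
Put
$$X=\bigcup_{n\ge m_0}\big(Z_n\cap U\cap C(v)\big),\qquad Y=\{z\in X:\|z\|\le\|v\|\}.$$
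Then $v\in Y$, and (3.3) gives $Y\subset\bar J(v,\delta\|v\|)\subset\bar J(\alpha,\rho)$.

Let $y_1,\dots,y_s$ be an $\varepsilon$-selection from $Y$, so that $s\le r$. Let $T_0$ consist of these points, together with $v$ if $s<r$. Then $T_0\subset Y$ has at most $r$ points. We claim that
$$\text{for every }z\in X\text{ some }y\in T_0\text{ satisfies }\|y-z\|\le(\delta+\varepsilon)\|z\|. \tag{A.2}$$
For $z\in Y$ this is (3.4). Any other $z\in X$ has larger norm than all points of $T_0$, so by (3.3) it suffices to find $y\in T_0$ with $z\in C(y)$. If $s<r$, take $y=v$. If $s=r$, the $r+1$ points $y_1,\dots,y_r,z$ of $U$ are not separated, so some $y_j$ will do. This proves (A.2).

By Lemma A.2(i), each $y\in T_0$ is within $4^{-m_0}$ of a zero of $F$ in $J(\alpha,R)$. By Lemma A.2(iii), there are a common $m\ge m_0$ and, for each $y\in T_0$, a point $y'\in Z_m$ whose thread is infinite and satisfies
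$$\|y'(n)-y\|\le2\cdot4^{-m_0}\le\varepsilon\kappa,\qquad n\ge m .$$
For $z$ and $y$ as in (A.2) we get $\|y'(n)-z\|\le(\delta+2\varepsilon)\|z\|\le\|z\|/b$. Thus the plan $(m,v,\{y':y\in T_0\})$ is permanently admissible. ∎

**Proof of Theorem 4.3**

Choose $\alpha$ with $\|\alpha\|<bR$. We argue by induction on $i$. Suppose that from some step on the first $i-1$ groups use fixed plans, so that $U_i$ is fixed. Suppose also that $\alpha_n\in U_i$ for infinitely many $n$. Both conditions hold for $i=1$.

The points $v_1,\dots,v_{i-1}$ are separated, because $v_j\in U_j$. By Lemma A.3 there is a permanently $(U_i,k+1-i)$-admissible plan. The first such plan has finitely many predecessors, and each of them is eventually inadmissible. Hence group $i$ uses this plan from some step on.

Suppose that $\alpha_n\in U_i\cap C(v_i)$ for infinitely many $n$. By (c), a single $y\in T_i$ satisfies $\|y(n)-\alpha_n\|\le\|\alpha_n\|/b$ for infinitely many $n$. The limit $\zeta$ of its thread therefore satisfies
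$$\|\zeta-\alpha\|\le\|\alpha\|/b<R.$$
Since $W_n(y(n))=0$, Lemma A.1 gives $F(\zeta)=0$. A fixed member follows this thread from some step on, so the team succeeds.

Otherwise $\alpha_n\in U_{i+1}$ for infinitely many $n$, and the induction continues. This cannot happen for $i=k$, since a point of $U_{k+1}$ together with $v_1,\dots,v_k$ would give $k+1$ separated points. ∎
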